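# The almost sure regret of empirical log-optimal portfolio selection

Claude

*Autonomous unpublished manuscript*

We show that in every stationary ergodic market with strictly positive returns, the regret of the empirical log-optimal portfolio against the best constant portfolio is almost surely $O((\ln n)^{k+1})$. Here $k$ counts the stocks that lie exactly on the margin of the log-optimal portfolio. No moment or mixing condition is needed, and the exponent is best possible for each $k\ge1$. For $k=0$ we find the exact asymptotic constant. We also treat independent identically distributed returns and arbitrary positive sequences.

## 1. Introduction

A market of $m\ge2$ stocks is described by vectors $X_t=(X_{t,1},\dots,X_{t,m})$, where $X_{t,j}$ is the factor by which the price of stock $j$ changes on day $t$. Throughout, all $X_{t,j}$ are strictly positive. A portfolio is a point $b$ of the probability simplex $B\subset\mathbb R^m$, and its return on day $t$ is the scalar product $bX_t$. We write $|\cdot|$ for the Euclidean norm.

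Suppose the market is stationary. Call a portfolio log-optimal if it maximizes $E\ln(bX_1/\sum_jX_{1,j})$. A maximizer $b^*$ always exists, and the definition agrees with the usual one when $E|\ln X_{1,j}|<\infty$ for all $j$. Put

$$S_n^*=\prod_{t=1}^n b^*X_t,\qquad Y_t=\frac{X_t}{b^*X_t}.$$

The Kuhn–Tucker conditions state that $EY_{1,j}\le1$ for every $j$ (see [1], [2]). Since $\ln x<x-1$ for $x\neq1$, the log-optimal portfolios form the compact convex set $B^*=\{b\in B: bY_1=1\text{ a.s.}\}$. We take $b^*\in B^*$ with the largest possible support and define

$$I=\{j:b_j^*>0\},\qquad J=\{j:EY_{1,j}=1\}.$$

Then $I\subset J$, and $Y_{t,j}\le1/b_j^*$ for $j\in I$. We call the stocks in $J\setminus I$ *marginal* and denote their number by $k$. They meet the Kuhn–Tucker condition with equality, but no log-optimal portfolio holds them.

Let $d$ and $D$ be the dimensions of the spaces of random variables spanned by $\{Y_{1,j}-1:j\in I\}$ and by $\{Y_{1,j}-1:j\in J\}$. If the returns of the stocks are linearly independent, then $d=|I|-1$ and $D=|J|-1$.

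An investor who does not know the distribution and holds $\hat b_{t-1}$ on day $t$ obtains the capital $\hat S_n=\prod_{t\le n}\hat b_{t-1}X_t$. We measure this against the best constant portfolio in hindsight, through the regret

$$R_n=\ln\frac{M_n}{\hat S_n},\qquad M_n=\max_{b\in B}\prod_{t=1}^n bX_t\ \ge\ S_n^*.$$

Our goal is to find the almost sure size of $R_n$ for the empirical selector. For selectors that exploit dependence in order to beat constant portfolios, see [3].

## 2. The empirical log-optimal portfolio

Let $L_n(b)=\sum_{t\le n}\ln bX_t$. The selector under study is

$$\hat b_0=(1/m,\dots,1/m),\qquad \hat b_n\in\arg\max_{b\in B}L_n(b)\quad(n\ge1).$$

Ties are broken by any measurable rule based on the past.

Morvai [4] proved that $\frac1n\ln\hat S_n\to E\ln b^*X_1$ a.s. if the market is stationary and ergodic and $E|\ln X_{1,j}|<\infty$ for all $j$. His theorem gives no rate. For independent returns, a modified selector is studied in [5] and consistent estimation of $b^*$ in [6]. Logarithmic regret bounds for the selector and its variants are known when the returns lie between two positive constants [7], [8], [9].

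For the selector regularized by a logarithmic barrier, the worst-case regret is $O(m\ln^m n)$ and can be as large as $2^m\ln n\ln\ln n$ in order (see [10], [11]). For the same regularized selector and i.i.d. returns, Asadollahi and Ostrovskii [12] bound the expected regret by $O(m\ln n)$ and obtain the sharp constant under further assumptions. Cover's universal portfolio [13], [14] has regret at most $(m-1)\ln(n+1)$ on every sequence. We do not improve that bound; our results concern the simpler, unmodified selector of [4].

The first theorem removes the moment condition of [4] and supplies the rate. One part of it uses the condition

$$EY_{1,j}^2<\infty\quad\text{for every marginal stock } j.\tag{M}$$

Constants in almost sure $O(\cdot)$ statements may depend on the sample path.

**THEOREM 1.** *Let the market be stationary and ergodic, with strictly positive returns. With probability one:*

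*(a) $\liminf_{n\to\infty}R_n/\ln n\ge d/2$;*

*(b) $R_n=O((\ln n)^{k+1})$, and $\frac1n\ln(\hat S_n/S_n^*)\to0$;*

*(c) if (M) holds, then $\limsup_{n\to\infty}R_n/\ln n\le D/2$.*

*In particular, if there is no marginal stock, then $\hat S_n=M_n\,n^{-d/2+o(1)}$ a.s., with no further assumption.*

Positivity cannot simply be omitted. If $X_1$ and $X_2$ are different unit vectors, the selector is ruined on day 2.

The form $\frac d2\ln n$ is familiar from predictive estimation [15], although a misspecified model usually changes the constant [16]. Here the constant survives because the Hessian of $\ln bx$ is minus the outer product of its gradient.

The next theorem shows that the exponent in (b) and the order of the moment in (M) are both sharp, even under the hypothesis of [4].

**THEOREM 2.** *For every $k\ge1$ and $1\le\alpha<2$ there is a stationary ergodic market of $k+1$ stocks, $k$ of them marginal, such that $X_{t,j}=Y_{t,j}\ge1/2$ and $EY_{1,j}^\alpha<\infty$ for all $j$, and*

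$$\limsup_{n\to\infty}\frac{R_n}{(\ln n)^{k+1}}>0\qquad\text{a.s.}$$

Independent returns behave better. Under (M), let $Z_t\in\mathbb R^D$ be a function of $X_t$ whose coordinates form an orthonormal basis, in $L^2$, of the span of $\{Y_{t,j}-1:j\in J\}$. Then $EZ_t=0$, and every portfolio supported in $J$ satisfies $bY_t=1+\theta(b)Z_t$ for a unique vector $\theta(b)$. These vectors form a polytope $\Theta$ containing $0$. Let $\mathcal C$ be the cone generated by $\Theta$, let $\Pi$ be the Euclidean projection onto $\mathcal C$, and put

$$\delta=E|\Pi N|^2,\qquad N\text{ standard normal in }\mathbb R^D.$$

This is the statistical dimension of $\mathcal C$ [17]. The use of such cones for boundary optima goes back to Chernoff [18].

**THEOREM 3.** *Let the $X_t$ be i.i.d. with strictly positive coordinates. With probability one:*

*(a) $\limsup_{n\to\infty}R_n/\ln n\le9m+1$;*

*(b) if (M) holds, then both $R_n/\ln n$ and $\ln(S_n^*/\hat S_n)/\ln n$ converge to $\delta/2$.*

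For example, take a riskless stock and a risky stock with the same mean and finite positive variance. Then $\mathcal C$ is a half-line and $\hat S_n=S_n^*\,n^{-1/4+o(1)}$.

The last theorem removes stationarity. Put $\rho_n=\max_{t\le n}\max_{i,j}X_{t,i}/X_{t,j}$.

**THEOREM 4.** *There is a constant $C_m$ such that, for every sequence of strictly positive vectors and every $n\ge2$,*

$$R_n\le(2^m-2)\ln\rho_n+C_m(\ln n)^m.$$

*For every $\gamma>0$ there is such a sequence with $\limsup\frac1n\ln\rho_n=\gamma$ and $\limsup R_n/n=(2^m-2)\gamma$.*

Thus $R_n=o(n)$ whenever $\ln\rho_n=o(n)$. By the Borel–Cantelli lemma, this holds a.s. for identically distributed returns with $E|\ln X_{1,j}|<\infty$, whatever their dependence. The term $(\ln n)^m$ parallels the known bound for the regularized selector. The new feature is the exact dependence on $\rho_n$ when no regularization is used.

Three elementary facts are used throughout. First, telescoping gives

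$$R_n=\sum_{t=1}^n r_t,\qquad r_t=L_t(\hat b_t)-L_t(\hat b_{t-1})\ge0.$$

Multiplying each $X_t$ by a positive number changes neither the maximizers nor the $r_t$, so we may work with $Y_t$ in place of $X_t$. Second, a maximizer $a$ of $L_t$ satisfies

$$\sum_{s\le t}\frac{bX_s}{aX_s}\le t\qquad(b\in B),\tag{1}$$

with equality if $b$ is the $j$th unit vector and $a_j>0$. Third, for $u>-1$,

$$\phi(u):=u-\ln(1+u)=\frac{u^2}2\,v(u),\qquad v(u)=\int_0^1\frac{2w\,dw}{1+wu},\tag{2}$$

where $v$ is positive, continuous and decreasing, and $v(0)=1$.

Lemma 1 is a self-concordance estimate in the sense of [19]. Lemma 2 adapts the determinant argument of [9].

**Lemma 1.** *Put $a=\hat b_{t-1}$, $u_s=(\hat b_t-a)X_s/aX_s$ and $z=(\sum_{s<t}u_s^2)^{1/2}$. If $u_t^2\le\lambda^2(z^2+\epsilon)$ with $\lambda,\epsilon\ge0$, then*

$$r_t\le\ln(1+\lambda^2)+\epsilon/4.$$

*If moreover $\epsilon=0$ and $\lambda<1$, then $r_t\le\lambda^2/(2(1-\lambda))$.*

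*Proof.* By (1), $\sum_{s<t}u_s\le0$. Since $u_s\le z$ for $s<t$, (2) gives $\sum_{s<t}\phi(u_s)\ge\phi(z)$. Hence

$$r_t=\sum_{s\le t}\ln(1+u_s)\le\ln(1+u_t)-\phi(z).$$

We have $u_t\le\lambda^2+(z^2+\epsilon)/4$, so

$$1+u_t\le(1+\lambda^2)(1+z^2/4)(1+\epsilon/4).$$

Comparison with the Taylor polynomial of degree four shows that $(1+z)(1+z^2/4)\le e^z$, that is, $\ln(1+z^2/4)\le\phi(z)$. This proves the first bound. For the second,

$$r_t\le\lambda z-\phi(z)\le-\lambda-\ln(1-\lambda)\le\frac{\lambda^2}{2(1-\lambda)}.\qquad\square$$

**Lemma 2.** *Let $\mathcal T\subset\{1,\dots,n\}$ and $\kappa\ge1$. Let $w_1,\dots,w_n>0$ satisfy $X_{s,j}\le\Lambda w_s$ for all $j$ and all $s\le n$. If $w_s\le\hat b_{t-1}X_s\le\kappa w_s$ whenever $t\in\mathcal T$ and $s\le t$, then*

$$\sum_{t\in\mathcal T}r_t\le\kappa^2m\ln(1+n^2\Lambda^2)+1.$$

*Proof.* Put

$$g_s=\frac{X_s}{w_s},\qquad A_t=\frac1n\mathrm{Id}+\sum_{s\le t}g_sg_s^\top,\qquad q_t=g_t^\top A_{t-1}^{-1}g_t.$$

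Let $t\in\mathcal T$ and $h=\hat b_t-\hat b_{t-1}$. Then $|h|^2\le2$, and $|u_s|\le|hg_s|\le\kappa|u_s|$ for $s\le t$. By the Cauchy–Schwarz inequality,

$$u_t^2\le q_t\,h^\top A_{t-1}h\le\kappa^2q_t(z^2+2/n).$$

Lemma 1 gives $r_t\le\kappa^2\ln(1+q_t)+1/(2n)$. Finally, $1+q_t=\det A_t/\det A_{t-1}$, so

$$\sum_{t\le n}\ln(1+q_t)=\ln\det(nA_n)\le m\ln(1+n^2\Lambda^2).\qquad\square$$

The next lemma takes from [4] the device of comparing $\hat b_t$ with the nearest log-optimal portfolio.

**Lemma 3.** *Assume the conditions of Theorem 1. With probability one, for all large $t$ the portfolio $\hat b_t$ can be replaced by one with the same return on every day, in such a way that:*

*(i) $\hat b_t\to b^*$;*

*(ii) $\sup_s\big|\hat b_tY_s-1-\sum_{j\notin I}\hat b_{t,j}Y_{s,j}\big|\to0$;*

*(iii) $\hat b_t$ is supported in $J$ for all large $t$.*

*Proof.* Put

$$f_n(b)=\frac1n\sum_{t\le n}\ln\frac{1+bY_t}2,\qquad f(b)=E\ln\frac{1+bY_1}2.$$

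The function $f_n$ has Lipschitz constant at most $\frac1n\sum_{t\le n}|Y_t|$, which is a.s. bounded. The ergodic theorem on a countable dense set therefore gives $f_n\to f$ uniformly on $B$, a.s. By concavity of the logarithm,

$$f_n(\hat b_n)\ge\frac1{2n}\sum_{t\le n}\ln\hat b_nY_t\ge0.$$

On the other hand, $f(b)\le\frac12E(bY_1-1)\le0$, and $f(b)=0$ only if $b\in B^*$. So the distance from $\hat b_n$ to $B^*$ tends to zero.

Let $b_t^*$ be the point of $B^*$ nearest to $\hat b_t$. For large $t$ the vector $\hat b_t-b_t^*+b^*$ is a portfolio, because $b_t^*$ vanishes outside $I$ and $b^*$ is positive on $I$. It has the same returns as $\hat b_t$. We take it as the replacement, which gives (i).

The expression in (ii) equals $|\sum_{j\in I}(\hat b_{t,j}-b_j^*)Y_{s,j}|$, and $Y_{s,j}\le1/b_j^*$ for $j\in I$. This proves (ii), and shows that $\inf_s\hat b_tY_s\ge1-o(1)$. Hence, for $j\notin J$,

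$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}\frac{Y_{s,j}}{\hat b_tY_s}\le EY_{1,j}<1.$$

The equality case of (1) now gives (iii). $\square$

From now on this replacement is made whenever the market is stationary and ergodic. It does not change any $r_t$.

**Lemma 4.** *Assume the conditions of Theorem 1, and let $V_t$ be a fixed vector function of $X_t$ with $EV_1V_1^\top=\mathrm{Id}$. With probability one,*

$$\frac1t\sum_{s\le t}v_{t,s}V_sV_s^\top\to\mathrm{Id}$$

*for every array $v_{t,s}\ge0$ with the following two properties: $\sup_sv_{t,s}\le1+o(1)$, and, for each $\tau$, $v_{t,s}\to1$ uniformly over $\{s:|Y_s|\le\tau\}$. The array $v_{t,s}=(\hat b_{t-1}Y_s)^{-2}$ has both properties.*

*Proof.* In the order of symmetric matrices, the average lies between

$$\frac{1-o(1)}t\sum_{s\le t}V_sV_s^\top1_{\{|Y_s|\le\tau\}}\qquad\text{and}\qquad\frac{1+o(1)}t\sum_{s\le t}V_sV_s^\top.$$

Apply the ergodic theorem and let $\tau\to\infty$ through the integers. The last assertion follows from Lemma 3. $\square$

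We shall also use the following consequences of the ergodic theorem and summation by parts. If $\xi_t\ge0$ is stationary, ergodic and integrable, then a.s.

$$\max_{t\le n}\xi_t=o(n),\qquad\frac1{\ln n}\sum_{t\le n}\frac{\xi_t}t\to E\xi_1.\tag{3}$$

The next lemma is a leave-one-out estimate. For this technique see [20] and, in the regularized portfolio problem, [12].

**Lemma 5.** *Let $t\ge2$, let $a$ maximize $L_t$, and for $i\le t$ let $a^i$ maximize $L_t(b)-\ln bX_i$. Then the numbers $z_i=1-a^iX_i/aX_i$ are nonnegative, and $\sum_{i\le t}z_i\le4m$.*

*Proof.* Put $g_s=X_s/aX_s$ and $\pi_i=g_i^\top(\sum_sg_sg_s^\top)^+g_i$, where $+$ denotes the pseudoinverse. Then $\sum_i\pi_i\le m$.

Fix $i$ and put $u_s=(a^i-a)g_s$, so that $u_i=-z_i$. Applying (1) to $a$ and to $a^i$ gives

$$\sum_su_s\le0,\qquad\sum_{s\ne i}\frac{u_s}{1+u_s}\ge0.$$

With $U=(\sum_{s\ne i}u_s^2)^{1/2}$, subtraction yields

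$$\frac{U^2}{1+U}\le\sum_{s\ne i}\frac{u_s^2}{1+u_s}\le z_i<1.$$

So $z_i\ge0$, $U<2$ and $U^2\le3z_i$. By the Cauchy–Schwarz inequality, $z_i^2\le\pi_i(U^2+z_i^2)\le4\pi_iz_i$. Hence $z_i\le4\pi_i$. $\square$

In the remaining lemma $m=k+1$. A day with returns $(1,1+y_1,\dots,1+y_k)$ is identified with the *letter* $y\in[-1/2,\infty)^k$, and a finite sequence of letters is a *word*. A portfolio is identified with its last $k$ coordinates $p$. Its return is $1+py\ge1/2$.

**Lemma 6.** *Let $k\ge1$ and $1\le\alpha<2$. There are an integer $A\ge1$ and a constant $c>0$ such that for every large integer $K$, with $\Gamma=2^K$ and $T=\Gamma^{2A}$, some word $w$ has the following properties.*

*(i) Its letters span $\mathbb R^k$ and have sum zero, and $\sum_w(1+|y|)^\alpha\le T/\Gamma$.*

*(ii) If the days preceding $w$ satisfy $|\sum y|\le\Gamma$ and $\sum|y|^2\le\Gamma T$, then the sum of $r_t$ over the days of $w$ is at least $cK^{k+1}$.*

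*Proof.* Below, $C$ and $c$ denote positive constants depending only on $k$. Put $\sigma=T^{-1/2}$, $Q=2^m$ and $G=\Gamma^{m+2}$. For $\nu\in\{1,\dots,K\}^k$ define

$$p_j^\nu=\sigma Q^{-\nu_j},\qquad y_j^\nu=1/p_j^\nu,\qquad N_\nu=G\,\Gamma^{2m}Q^{-2\nu_1}4^{\nu_1+\dots+\nu_k}.$$

Each $N_\nu$ is an integer, and

$$H_\nu:=N_\nu(y_1^\nu)^2=G\,\Gamma^{2m}T\,4^{\nu_1+\dots+\nu_k}\ge GT.$$

These weights are chosen so that

$$\sum_\mu\frac{H_\mu}{(1+p^\nu y^\mu)^2}\le CH_\nu.\tag{4}$$

To check (4), put $a=\mu-\nu$ and $a^+=\max(0,a_1,\dots,a_k)$. Then $1+p^\nu y^\mu\ge Q^{a^+}$, so the $\mu$th term is at most

$$H_\nu4^{\sum_ja_j-ma^+}\le H_\nu4^{-\max_j|a_j|}.$$

This is summable over $a\in\mathbb Z^k$.

*Construction.* The word begins with $G$ copies of each $e_j/\sigma$, where $e_1,\dots,e_k$ are the unit vectors. We call these letters anchors. Then come $K$ sweeps. For every $\nu$, sweep $i$ contains $2^iN_\nu$ copies of $y^\nu$, which we call probes.

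Immediately before each probe $y^\nu$ we insert fillers, which are letters from $[-1/2,1/2]^k$. We use as few as possible to make the sum of all fillers so far equal to

$$-\sum\frac y{1+p^\nu y},$$

where the sum runs over all earlier anchors and probes of the word. At the end we add as few fillers as possible to make the sum of the whole word zero.

There are at most $\Gamma^C$ anchors and probes, each of norm at most $\Gamma^C/\sigma$. Hence, with a larger $C$, there are at most $\Gamma^C/\sigma$ fillers. It follows that

$$\sum_w(1+|y|)^\alpha\le\Gamma^{C_0}\sigma^{-\alpha}=\Gamma^{C_0+\alpha A},$$

where $C_0$ depends only on $k$. Taking $A\ge(C_0+1)/(2-\alpha)$ proves (i). In particular, the length of $w$ is at most $T/\Gamma$.

*Location of the maximizer.* Let day $t$ carry a probe $y^\nu$ of sweep $i$. Call a letter minor if it is a filler or precedes $w$. The minor letters satisfy $\sum|y|^2\le2\Gamma T$ for large $K$. By the choice of the fillers,

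$$\nabla L_{t-1}(p^\nu)=\sum_{\text{before }w}y-\sum_{\text{minor, before day }t}\frac{(p^\nu y)\,y}{1+p^\nu y}.$$

So $|\nabla L_{t-1}(p^\nu)|\le C\Gamma/\sigma$.

For large $K$ the cube $[0,\sigma]^k$ consists of portfolios. On this cube the anchors make the Hessian of $L_{t-1}$ at most $-G/(4\sigma^2)$ times the identity. The ball of radius $\varrho=\sigma\Gamma^{-m}/2$ around $p^\nu$ lies in the cube. On its boundary,

$$L_{t-1}(p)-L_{t-1}(p^\nu)\le\frac\varrho\sigma\Big(C\Gamma-\frac{\Gamma^2}{16}\Big)<0.$$

By concavity, the portfolio $p$ held on day $t$ lies in this ball. Thus $\frac12p_j^\nu\le p_j\le\frac32p_j^\nu$ for all $j$, and $p$ is an interior maximizer.

*Regret of a probe.* Let $y_s$ be the letter of day $s$, and put

$$g_s=\frac{y_{s,1}}{1+py_s},\qquad H=\sum_{s\le t}g_s^2.$$

Then $\sum_{s<t}g_s=0$ and $g_t\ge cy_1^\nu$. At most $2^{i+1}N_\mu$ probes $y^\mu$ have occurred, so by (4) the probes contribute at most $C2^iH_\nu$ to $H$. The anchors contribute at most $GT$, and the minor letters at most $8\Gamma T$. Hence $H\le C2^iH_\nu$.

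Increase $p_1$ by $z=g_t/(2H)$. This is feasible for large $K$, since $z\le1/(2g_t)\le C\sigma$. Also $|zg_s|\le1/2$ for $s\le t$. Using $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, we get

$$r_t\ge\sum_{s\le t}\ln(1+zg_s)\ge zg_t-z^2H=\frac{g_t^2}{4H}\ge\frac c{2^iN_\nu}.$$

Each of the $K^{k+1}$ pairs $(i,\nu)$ therefore contributes at least $c$. All other $r_t$ are nonnegative, and (ii) follows. $\square$

**Proof of Theorem 1.** (a) We may assume $d\ge1$. Let the coordinates of $V_t\in\mathbb R^d$ form an orthonormal basis of the span of $\{Y_{t,j}-1:j\in I\}$, the same for every $t$. The vectors $V_t$ are uniformly bounded.

For each $t$ there is a vector $h$ supported in $I$, with coordinate sum zero and $|h|=O(1/t)$, such that $hY_s=V_tV_s/t$ for all $s$. Put $a=\hat b_{t-1}$ and $u_s=hY_s/aY_s$. By Lemma 3, $a+h\in B$ for large $t$, and $u_s=O(1/t)$ uniformly in $s$. The equality case of (1) gives $\sum_{s<t}u_s=0$. Therefore

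$$r_t\ge\sum_{s\le t}\ln(1+u_s)\ge u_t-\Big(\frac12+o(1)\Big)\sum_{s\le t}u_s^2.$$

By Lemma 4, the last sum is $(1+o(1))|V_t|^2/t$. On days with $|Y_t|\le\tau$ we also have $u_t=(1+o(1))|V_t|^2/t$. Since $r_t\ge0$ on the other days,

$$r_t\ge\Big(\frac12-o(1)\Big)\frac{|V_t|^2\,1_{\{|Y_t|\le\tau\}}}t.$$

Apply (3) and let $\tau\to\infty$. Since $E|V_1|^2=d$, (a) follows.

(b) By Lemma 3 there is a random $t_0$ such that, for $t>t_0$ and all $s$, the portfolio $a=\hat b_{t-1}$ satisfies

$$\Big|aY_s-1-\sum_{j\in J\setminus I}a_jY_{s,j}\Big|\le\frac12.$$

By (3), for large $n$ we have $Y_{s,j}\le n$ for all $j$ and all $s\le n$.

Let $t_0<t\le n$. For each marginal $j$, let $c_j$ be the least number of the form $2^i/n$, with $i\ge0$ an integer, such that $c_j\ge a_j$. Then $a_j\le c_j\le2a_j+1/n$. Put

$$w_s=\frac1{2k+2}\Big(1+\sum_{j\in J\setminus I}c_jY_{s,j}\Big).$$

For $s\le n$ we obtain

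$$w_s\le aY_s\le(3k+3)w_s,\qquad Y_{s,j}\le(2k+2)n\,w_s.$$

By Lemma 2, applied to the vectors $Y_s$, the days that share one vector $(c_j)$ contribute $O(\ln n)$ to the regret, uniformly in that vector. There are at most $(2+\log_2n)^k$ such vectors, and the first $t_0$ days contribute a constant. Hence $R_n=O((\ln n)^{k+1})$.

Moreover,

$$0\le\frac1n\ln\frac{M_n}{S_n^*}\le\max_j\frac1n\sum_{t\le n}Y_{t,j}-1\to0.$$

Together with $R_n=o(n)$, this proves the second assertion.

(c) For large $t$, both $\hat b_{t-1}$ and $\hat b_t$ are supported in $J$. So $(\hat b_t-\hat b_{t-1})Y_s=\zeta_tZ_s$ for some $\zeta_t\in\mathbb R^D$ and all $s$. In the notation of Lemma 1, Lemmas 3 and 4 give

$$z^2=(1+o(1))\,t|\zeta_t|^2,\qquad u_t^2\le(1+o(1))|\zeta_t|^2|Z_t|^2.$$

We may thus take $\epsilon=0$ and $\lambda^2=(1+o(1))|Z_t|^2/t$, which tends to zero by (3). Lemma 1 yields

$$r_t\le\Big(\frac12+o(1)\Big)\frac{|Z_t|^2}t.$$

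Now (3) and $E|Z_1|^2=D$ prove (c). If $k=0$, then (M) is void and $D=d$, which gives the final assertion. $\square$

**Proof of Theorem 2.** Let $w_0$ be the one-letter word $y=0$. For $i\ge1$, let $w_i$ be the word of Lemma 6 for $K=K_i$, with parameters $\Gamma_i$ and $T_i$. Choose $K_1$ large and $K_{i+1}\ge K_i+i$. Require also that $K_i$ exceed both the length and the sum $\sum|y|^2$ of each of $w_0,\dots,w_{i-1}$.

Concatenate independent random words, choosing $w_i$ with probability $q_i=1/T_i$ for $i\ge1$, and $w_0$ otherwise. By Lemma 6(i),

$$\sum_{i\ge1}q_i\sum_{w_i}(1+|y|)^\alpha\le\sum_{i\ge1}2^{-K_i}<\infty.\tag{5}$$

The current word and the position within it form an irreducible aperiodic Markov chain, which is positive recurrent by (5). Start it in its stationary law. This law gives each position of $w_i$ a mass proportional to $q_i$.

The resulting market is stationary and ergodic, with $Ey=0$ and $E|y|^\alpha<\infty$. Since the letters span $\mathbb R^k$, the only log-optimal portfolio is $p=0$. So $Y_t=X_t$, and the $k$ risky stocks are marginal.

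After the word in progress on day 1, consider the first word with index at least $i$. The probability that it is preceded by more than $K_iT_i$ newly drawn words is at most $e^{-K_i}$. The probability that its index exceeds $i$ is at most $\sum_{j>i}q_j/q_i\le2\cdot4^{-i}$.

By the Borel–Cantelli lemma, a.s. for all large $i$ this word is $w_i$, and its past consists of a fixed initial fragment and at most $K_iT_i$ complete words of smaller index. Complete words have sum zero, so this past satisfies

$$\Big|\sum y\Big|=O(1)\le\Gamma_i,\qquad\sum|y|^2\le O(1)+K_i^2T_i\le\Gamma_iT_i.$$

The word ends on a day $n_i\le T_i^2$, and $n_i\to\infty$. Lemma 6(ii) gives

$$R_{n_i}\ge cK_i^{k+1}\ge c\Big(\frac{\ln n_i}{4A\ln2}\Big)^{k+1}.\qquad\square$$

**Proof of Theorem 3.** (a) Let $\beta_t$ be the maximizer of $L_t$ with least norm. It is a symmetric function of $X_1,\dots,X_t$. By strict concavity of the logarithm, $\beta_tX_s=\hat b_tX_s$ for $s\le t$. For large $t$ this holds for all $s$, because the linear span of $X_1,\dots,X_t$ eventually stops growing. Put

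$$F_t=\min\Big(2,\frac1{\beta_{t-1}Y_t}\Big).$$

By Lemma 3, a.s. $F_t=1/\hat b_{t-1}Y_t$ for all large $t$.

Let $\mathcal G_t$ be generated by the unordered sample $X_1,\dots,X_t$ together with $X_{t+1},X_{t+2},\dots$. Apply Lemma 5 with the maximizers of least norm. Since $a^iY_i=(1-z_i)aY_i$, we have

$$\min\Big(2,\frac1{a^iY_i}\Big)\le\frac1{aY_i}+2z_i.$$

By (1) with $b=b^*$, we also have $\sum_{i\le t}1/aY_i\le t$. Exchangeability now gives, for $t\ge2$,

$$E(F_t\mid\mathcal G_t)=\frac1t\sum_{i\le t}\min\Big(2,\frac1{a^iY_i}\Big)\le1+\frac{8m}t.$$

The variables $F_{t+1},F_{t+2},\dots$ are $\mathcal G_t$-measurable. Conditioning successively on $\mathcal G_2,\dots,\mathcal G_n$ yields

$$E\prod_{t=2}^nF_t\le\prod_{t=2}^n\Big(1+\frac{8m}t\Big)\le n^{8m}.$$

By Markov's inequality and the Borel–Cantelli lemma, $S_n^*/\hat S_n=O(n^{8m+2})$ a.s.

Cover and Ordentlich [14] proved that, for every sequence,

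$$M_n\le(n+1)^{m-1}\int_B\prod_{t\le n}bX_t\,db,$$

where $db$ is the uniform probability measure on $B$. The integral divided by $S_n^*$ is a nonnegative supermartingale, so it is a.s. bounded. Hence $M_n/S_n^*=O(n^{m-1})$ a.s., and (a) follows.

(b) We use the strong law for martingales [21]: a square integrable martingale is a.s. $o(\langle\cdot\rangle_n)+O(1)$, where $\langle\cdot\rangle_n$ is the sum of its conditional variances. Put $W_t=\sum_{s\le t}Z_s$. By the law of the iterated logarithm, $|W_t|^2/t=O(\ln\ln t)$ a.s.

Since $\Theta$ is a polytope containing $0$, there is an $r>0$ such that $\mathcal C\cap\{|\theta|\le r\}\subset\Theta$. Consequently $\theta Z_s\ge-|\theta|/r$ for all $\theta\in\mathcal C$. By (2) and Lemma 4, a.s. every sequence $\eta_t\to0$ in $\mathcal C$ satisfies

$$\sum_{s\le t}\ln(1+\eta_tZ_s)=\eta_tW_t-\frac t2|\eta_t|^2+o(t|\eta_t|^2).\tag{6}$$

Put $\theta_t=\theta(\hat b_t)$ if $\hat b_t$ is supported in $J$ and $|\theta(\hat b_t)|\le r/2$. Put $\theta_t=0$ otherwise; by Lemma 3 this happens only finitely often, and $\theta_t\to0$.

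The quadratic $\theta W_t-t|\theta|^2/2$ is maximized over $\mathcal C$ at $\bar\theta_t=\Pi W_t/t$, which tends to zero. At any other $\theta\in\mathcal C$ it is smaller by at least $t|\theta-\bar\theta_t|^2/2$. For large $t$, the left side of (6) is at least as large at $\theta_t$ as at $\bar\theta_t$. So

$$|\theta_t-\bar\theta_t|^2=o(|\theta_t|^2+|\bar\theta_t|^2),$$

and therefore

$$|\theta_t|^2=(1+o(1))\frac{|\Pi W_t|^2}{t^2},\qquad 0\le\ln\frac{M_n}{S_n^*}\le\theta_nW_n=O(\ln\ln n).\tag{7}$$

Given the past, the variable $-\ln(1+\theta_{t-1}Z_t)$ has second moment at most $4|\theta_{t-1}|^2$. Its conditional mean is $(\frac12+o(1))|\theta_{t-1}|^2$, by $EZ_t=0$, (2) and dominated convergence. The martingale strong law gives

$$\ln\frac{S_n^*}{\hat S_n}=\Big(\frac12+o(1)\Big)\sum_{t<n}|\theta_t|^2+O(1).\tag{8}$$

By (7) and (8), it remains to show that

$$\frac1{\ln n}\sum_{t\le n}\frac{|\Pi W_t|^2}{t^2}\to\delta\qquad\text{a.s.}\tag{9}$$

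Let $\mu_n$ be the measure that puts mass $1/(t\ln n)$ at $W_t/\sqrt t$ for each $t\le n$. Sum over $2\le t\le n$ the identity

$$\frac{|W_t|^2}t-\frac{|W_{t-1}|^2}{t-1}=\frac{|Z_t|^2}t+\frac{2W_{t-1}Z_t}t-\frac{|W_{t-1}|^2}{t(t-1)},$$

and call the sum of the last fractions $U_n$. The left side sums to $O(\ln\ln n)$. The first term on the right sums to $(D+o(1))\ln n$ by (3). The second sums to a martingale whose conditional variances total at most $4U_n$. Hence $U_n/\ln n\to D$, which means that $\int|x|^2d\mu_n\to D$ a.s. In particular, the $\mu_n$ are tight.

The almost sure central limit theorem [22] states that, for centred real i.i.d. variables with finite variance, these logarithmic averages converge weakly a.s. to the corresponding normal law. Apply it in all rational directions. With tightness, this shows that $\mu_n$ converges weakly to the law of $N$. The second moments converge as well, and $x\mapsto|\Pi x|^2$ is continuous and bounded by $|x|^2$. So $\int|\Pi x|^2d\mu_n\to\delta$, which is (9). $\square$

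**Proof of Theorem 4.** Normalize so that $\max_jX_{t,j}=1$ for every $t$. By (1),

$$\hat b_tX_s\ge1/n\qquad(s\le t\le n).\tag{10}$$

Call day $t\le n$ exceptional if $\hat b_{t-1}X_t<\eta$, where $\eta=(mn)^{-2}$. Put

$$A_t=\{j:\hat b_{t-1,j}\ge1/(mn)\}.$$

This set is never empty. If $t$ is exceptional, then $X_{t,j}<1/(mn)$ for $j\in A_t$, so $A_t$ is a proper subset of the stocks. If also $t<t'\le n$, then (10) provides a $j$ with $\hat b_{t'-1,j}X_{t,j}\ge1/(mn)$. Both factors are at most 1, so $j\in A_{t'}\setminus A_t$.

Thus different exceptional days have different sets $A_t$, and there are at most $2^m-2$ exceptional days. On each of them,

$$r_t\le\ln\frac{\hat b_tX_t}{\hat b_{t-1}X_t}\le\ln\rho_n.$$

On any other day, $a=\hat b_{t-1}$ satisfies $aX_s\ge\eta$ for all $s\le t$. Round each $a_j$ up to the least $c_j$ of the form $2^i\eta$, with $i\ge0$ an integer. Then, for $s\le t$,

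$$aX_s\le cX_s\le2aX_s+m\eta\le(m+2)aX_s.$$

Lemma 2 applies to the days that share one vector $c$, with $w_s=cX_s/(m+2)$, $\kappa=m+2$ and $\Lambda=(m+2)/\eta$. These days contribute $O(\ln n)$. Each $c_j$ takes $O(\ln n)$ values, and the largest $c_j$ lies in $[1/m,2)$. So there are $O((\ln n)^{m-1})$ vectors $c$. All these constants depend only on $m$, and the upper bound follows.

For the lower bound we visit all faces of the simplex, as Zimmert, Agarwal and Kale [11] do for the regularized selector. The sequence consists of episodes, and every vector has largest coordinate 1.

An episode has a parameter $\rho\ge4$ and runs through the nonempty proper sets $S$ of stocks in order of nondecreasing size. For each $S$ it first presents $N_S$ copies of each vector $v^j$, $j\in S$. Here $v^j$ equals $1$ at $j$, $1/2$ on the rest of $S$, and $1/4$ outside $S$. It then presents a shock, which equals $1/\rho$ on $S$ and $1$ outside $S$.

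We claim that the $N_S$ can be chosen successively, independently of $\rho$, so that the portfolio held on the day of the shock is supported in $S$. Let $u$ be the uniform portfolio on $S$. The function

$$f(b)=\sum_{j\in S}\ln bv^j=\sum_{j\in S}\ln\frac{1+\sum_{i\in S}b_i+2b_j}4$$

has $u$ as its unique maximizer. It increases at rate at least $1/4$ when mass is moved into $S$ from outside.

Let $P(b)\le0$ be the logarithm of the capital of $b$ over all days before the copies of the $v^j$. On those days $uX_t$ is bounded below independently of $\rho$, because each earlier shock of the episode has a coordinate 1 in $S$. So there is a $C$, independent of $\rho$, such that $P(u)\ge-C$ and the partial derivatives of $P$ lie in $[0,C]$ wherever $b\ge u/2$ coordinatewise.

Every maximizer $b$ of $N_Sf+P$ satisfies $f(b)\ge f(u)-C/N_S$, and hence $b\ge u/2$ if $N_S$ is large. If also $N_S>4C$, then $b$ has no mass outside $S$. This proves the claim.

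On the day $t$ of a shock we therefore have $L_t(\hat b_{t-1})\le-\ln\rho$. Comparison with the uniform portfolio on all stocks gives $L_t(\hat b_t)\ge-C'$, with $C'$ independent of $\rho$. So the episode contributes at least $(2^m-2)(\ln\rho-C')$ to the regret.

Days with return vector $(1,\dots,1)$ add nothing to $L_t$. Inserting them before an episode therefore affects neither the $N_S$ nor $C'$. Insert so many that episode $i$ starts on a day $n_i$ exceeding $i$ times both its length and its constant $C'$, with $e^{\gamma n_i}\ge4$. Take $\rho=e^{\gamma n_i}$ in that episode. Then

$$\limsup_{n\to\infty}\frac{\ln\rho_n}n=\gamma,\qquad\limsup_{n\to\infty}\frac{R_n}n\ge(2^m-2)\gamma.$$

The upper bound already proved gives equality. $\square$
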